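# A Note on the Convergence of the Multigrid Method for Toeplitz Systems of Arbitrary Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Galerkin multigrid method for $n$-by-$n$ Toeplitz systems whose generating function is even and comparable to $|\theta|^\alpha$. The projectors are the standard ones with symbol $(1+\cos\theta)^r$, and $0<\alpha<4r-1$. For zeros of order at most 2, Sun, Chan and Chang proved that the two-grid method with Richardson smoother converges uniformly in $n$. They observed that this can fail with more levels when $n\ne 2^\ell-1$. We treat every $n$ and any number of levels, provided that the coarsest grid has more than $2r$ points. With a suitably damped Jacobi smoother, the V-cycle converges uniformly. With the Richardson smoother, we determine the distance of the convergence factor from 1, up to constant factors, by a formula in the binary digits of $n$. For linear interpolation and $0<\alpha<3$, the Richardson V-cycle converges uniformly over all sizes if and only if $\alpha<1$, and the symmetric W-cycle if and only if $\alpha\le2$. For $3\le\alpha<4r-1$, the factor of the Richardson V-cycle tends to 1 as the number of levels grows, whatever the sizes.

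**AMS(MOS) subject classifications.** 65F10, 65N55, 15B05.

**Key Words:** Multigrid Method, Toeplitz Matrices, Richardson Method, Damped-Jacobi Method, Binary Expansion.

## 1 Introduction

Let $f$ be a bounded, even and nonnegative function on $[-\pi,\pi]$. The Toeplitz matrix generated by $f$ is

$$
A=\mathcal T_n[f]=(a_{x-y})_{x,y=1}^n,\qquad a_k=\frac1{2\pi}\int_{-\pi}^{\pi}f(\theta)e^{-ik\theta}\,d\theta .
$$

Its smallest eigenvalue tends to the essential infimum of $f$ as $n\to\infty$, see Grenander and Szegö [1]. A zero of $f$ therefore makes the system $Au=b$ ill-conditioned. For such systems, Fiorentino and Serra [2] introduced a multigrid method (MGM) with Richardson smoother.

Sun, Chan and Chang [3, Theorem 3] proved that the corresponding two-grid method (TGM) has a convergence factor bounded away from 1, for all $n$, if $f(\theta)\ge\gamma(1\pm\cos\theta)$. For $n\neq2^\ell-1$ the coarse matrices need not be Toeplitz. In the experiments of [3, §5] with such sizes, MGM slowed down as $n$ grew when the Richardson smoother was used, but not when the damped-Jacobi smoother was used.

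Chan, Chang and Sun [4] gave a bound for MGM with damped-Jacobi smoother that depends on the number of levels. Serra Capizzano [5] extended the two-grid theorem to zeros of any finite order and to multilevel matrices. Aricò, Donatelli and Serra-Capizzano [6] and Aricò and Donatelli [7] proved uniform V-cycle convergence in matrix algebras with polynomial symbols. For Toeplitz matrices they use modified projectors that preserve the structure. Chen, Deng and Serra-Capizzano [8] analyzed the V-cycle for tridiagonal Toeplitz matrices, and Ahmad et al. [9] studied level-independent bounds for the Riesz fractional symbol. In both papers the coarse matrices are Toeplitz. We know of no earlier result that gives the rate of the original method for general $n$.

In this paper we find this rate when $f$ is comparable to $|\theta|^\alpha$. The answer is simplest for linear interpolation, where we need $0<\alpha<3$. Write $n=\sum_j b_j2^j$ with $b_j\in\{0,1\}$, and put

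$$
w_0=1,\qquad w_{j+1}=1+2^{\alpha-1-2b_j}\,w_j . \tag{1}
$$

Let $G$ be the iteration matrix of the Richardson V-cycle with $L$ coarsenings and at least three points on the coarsest grid. We prove that $1-\|G\|_A$ has the exact order $1/\max_{j<L}w_j$. With a suitably damped Jacobi smoother, $1-\|G\|_A$ is bounded below independently of $n$ and $L$. Thus both phenomena observed in [3] become theorems.

The results extend to zeros of any order if the projector has high enough order, to symmetric cycles of any index, and to multilevel Toeplitz matrices. They require no smoothness of $f$, but they do require a two-sided bound, whereas [3] uses only a lower bound. We therefore add a W-cycle estimate under the lower bound alone. Its two-level case is the theorem of [3].

Several of our tools are known. They are subspace correction theory (Xu [10], Xu and Zikatanov [11]) and direct and inverse estimates for splines (see Oswald [12]). The idea of decomposing a vector with interior basis functions only is that of Kornhuber and Yserentant [13]. Matrix products indexed by binary digits are familiar from refinement equations, see Daubechies and Lagarias [14]. What we add is that the truncated projectors generate such a product at the boundary, and that this product determines both the coarse spectral radii and the convergence rate.

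The method is described in §2 and analyzed in §3. Examples for linear interpolation are worked out in §4. In §5 we compare the two smoothers for zeros of higher order, and §6 concludes the paper.

## 2 The Multigrid Method for Toeplitz Matrices

Fix an integer $r\ge1$ and let

$$
p_k=2^{1-2r}\binom{2r}{r+k},\qquad\text{so that}\qquad \sum_k p_ke^{ik\theta}=2\cos^{2r}(\theta/2).
$$

We have $p_k=p_{-k}\ge0$, and $p_k=0$ for $|k|>r$. The $p_k$ of even index sum to 1, and so do those of odd index.

Put $n_j=\lfloor n/2^j\rfloor$, so that $b_j=n_j-2n_{j+1}$. Starting from $A_0=A$, the projectors and coarse matrices are

$$
P_j=(p_{x-2k})_{1\le k\le n_{j+1},\ 1\le x\le n_j},\qquad A_{j+1}=P_jA_jP_j^T .
$$

For $r=1$, $P_j$ is the projector of [3] up to an irrelevant scalar. The even-numbered columns of $P_j$ form the Toeplitz matrix generated by $\cos^{2r}(\theta/4)+\sin^{2r}(\theta/4)>0$. Hence $P_j$ has full rank. Throughout, the number $L\ge1$ of coarsenings is subject only to

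$$
n_L\ge 2r+1 .
$$

Let $D_j$ be diagonal matrices such that $D_j-A_j$ is positive semidefinite. One cycle of index $\mu\geq 1$ for $A_ju=b$ is the following.

> **MGM**$(j,u,b)$
>
> if $j=L$, return $A_L^{-1}b$;
>
> $u\leftarrow u+\omega D_j^{-1}(b-A_ju)$;
>
> $d\leftarrow P_j(b-A_ju)$; $\ y\leftarrow0$;
>
> repeat $\mu$ times: $y\leftarrow$ **MGM**$(j+1,y,d)$;
>
> $u\leftarrow u+P_j^Ty$;
>
> return $u+\omega' D_j^{-1}(b-A_ju)$.

The V-cycle is $\mu=1$, the W-cycle is $\mu=2$, and TGM is $L=1$. We always assume

$$
0<\omega<2,\qquad 0\le\omega'\le2,\qquad \omega'=\omega\ \text{ if }\mu\ge2 .
$$

For the V-cycle this includes pre-smoothing alone, and also the pair $(\omega,\omega')=(1,2)$ used in [3, §5]. The iteration matrix is $G=G_0$, where $G_L=0$ and

$$
G_j=(I-\omega'D_j^{-1}A_j)\big[I-P_j^T(I-G_{j+1}^\mu)A_{j+1}^{-1}P_jA_j\big](I-\omega D_j^{-1}A_j). \tag{2}
$$

By the convergence factor we mean the energy norm $\|G\|_A$. It equals the spectral radius $\rho(G)$ when $\omega'=\omega$.

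The two smoothers are

$$
\begin{aligned}
&\text{Richardson:}&&D_j=\rho(A_j)\,I,\\
&\text{damped-Jacobi:}&&D_j=K_j\operatorname{diag}(A_j),\qquad \rho\big(\operatorname{diag}(A_j)^{-1}A_j\big)\le K_j\le K .
\end{aligned}
$$

Our main assumption is that, for some constants $0<\gamma\le\Gamma$,

$$
\gamma|\theta|^\alpha\le f(\theta)\le\Gamma|\theta|^\alpha\quad\text{on }[-\pi,\pi],\qquad 0<\alpha<4r-1 . \tag{3}
$$

Under (3), Theorem 1 below shows that one value $K_j=K$ is admissible for all levels and all $n$.

A zero at $\pi$ is handled as in [3], by replacing $p_k$ with $(-1)^kp_k$ in $P_0$. Conjugation by $\operatorname{diag}((-1)^x)$ turns that method into the present one for $f(\theta+\pi)$, so it needs no separate analysis.

To state the rate, we introduce the two $r$-by-$r$ matrices

$$
B_b=(p_{b+2t-s})_{s,t=0}^{r-1},\qquad b=0,1,
$$

and the numbers

$$
m_{ij}=\|B_{b_i}B_{b_{i+1}}\cdots B_{b_{j-1}}\|_\infty,\qquad
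w_j=\sum_{i=0}^j2^{(\alpha-1)(j-i)}m_{ij}^2, \tag{4}
$$

with $m_{jj}=1$. In particular $w_j\ge1$. For $r=1$ we have $B_0=1$ and $B_1=1/2$, and (4) reduces to (1).

## 3 Convergence Analysis

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\langle u,v\rangle_A=\langle Au,v\rangle$. The notation $X\lesssim Y$ means $X\le CY$, where $C$ may depend on fixed parameters such as $\alpha,\gamma,\Gamma,r,\omega,\mu,K$, but never on $n$, $L$ or the level. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$.

Let $J_0=I$ and $J_j=P_0^T\cdots P_{j-1}^T$, so that $A_j=J_j^TAJ_j$. Let $U_j$ be the range of $J_j$, with the inner product

$$
\langle J_jc,J_jc'\rangle_{(j)}=\langle D_jc,c'\rangle .
$$

Put $T_j=J_jD_j^{-1}J_j^TA$. This operator is $A$-self-adjoint with spectrum in $[0,1]$, and

$$
\langle T_jx,y\rangle_{(j)}=\langle x,y\rangle_A,\qquad \|y\|_A\le\|y\|_{(j)}\qquad(x\in\mathbb R^n,\ y\in U_j). \tag{5}
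$$

Define $E_j$ by $E_jJ_j=J_jG_j$ on $U_j$, and as the identity on the $A$-orthogonal complement of $U_j$. Then $E_0=G$, the operator $E_L$ is the $A$-orthogonal projector with kernel $U_L$, and (2) becomes

$$
E_j=(I-\omega'T_j)E_{j+1}^\mu(I-\omega T_j). \tag{6}
$$

All factors in (6) are contractions in the $A$-norm. If $\omega'=\omega$, each $E_j$ is $A$-self-adjoint with spectrum in $[0,1]$.

We begin with two general bounds, valid for any positive definite $A$. For $\mu=1$ the first is a standard consequence of the identity in [11]. We include a proof that covers all $\mu$.

**Lemma 1** *Suppose that for every $e\in\mathbb R^n$ there are $u_j\in U_j$, $0\le j\le L$, with $u_0=e$ and*

$$
\sum_{j<L}\mu^{-j}\Big(\|u_j-u_{j+1}\|_{(j)}^2+\|T_ju_j\|_{(j)}^2\Big)\le\Lambda\|e\|_A^2 . \tag{7}
$$

*Then $\|G\|_A<1$ and $(1-\|G\|_A)^{-1}\le 2+10\Lambda/(\omega(2-\omega))$.*

**Proof:** First let $\omega'=\omega$. For an $A$-self-adjoint $E$ with spectrum in $[0,1]$, put

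$$
k(E,u)=\sup_x\big\{2\langle x,u\rangle_A-\langle(I-E)x,x\rangle_A\big\}-\|u\|_A^2=\sum_\lambda\frac{\lambda}{1-\lambda}\|u_\lambda\|_A^2 .
$$

Here the $u_\lambda$ are the nonzero eigencomponents of $u$, and $1/0=\infty$. Since $1+\lambda+\dots+\lambda^{\mu-1}\ge\mu\lambda^{\mu-1}$, we have $k(E^\mu,u)\le k(E,u)/\mu$. Set $k_j=k(E_j,u_j)$. Then $k_L=0$.

Given $x$, let $z=\omega T_jx$, $x'=x-z$, $v=u_j-u_{j+1}$ and $y=z-v\in U_j$. By (6),

$$
\langle(I-E_j)x,x\rangle_A=2\langle x,z\rangle_A-\|z\|_A^2+\langle(I-E_{j+1}^\mu)x',x'\rangle_A .
$$

Also $\langle x,u_j\rangle_A=\langle x,v\rangle_A+\langle z,u_{j+1}\rangle_A+\langle x',u_{j+1}\rangle_A$. Using $z+u_{j+1}=y+u_j$ and (5), we obtain

$$
\begin{aligned}
2\langle x,u_j\rangle_A-\langle(I-E_j)x,x\rangle_A
&\le \frac{k_{j+1}}\mu+\|y+u_j\|_A^2-\frac2\omega\langle y+v,y\rangle_{(j)}\\
&\le \frac{k_{j+1}}\mu+\|u_j\|_A^2+2\Big\langle T_ju_j-\frac v\omega,\,y\Big\rangle_{(j)}-\Big(\frac2\omega-1\Big)\|y\|_{(j)}^2 .
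\end{aligned}
$$

Maximizing over $y$ gives

$$
k_j\le\frac{k_{j+1}}\mu+\frac{\|\omega T_ju_j-v\|_{(j)}^2}{\omega(2-\omega)} .
$$

Hence $k_0\le5\Lambda\|e\|_A^2/(\omega(2-\omega))$. Taking for $e$ an eigenvector for the largest eigenvalue of $G$, we get $(1-\|G\|_A)^{-1}\le1+5\Lambda/(\omega(2-\omega))$.

Now let $\mu=1$ with $\omega'$ arbitrary, and put $Y=E_L(I-\omega T_{L-1})\cdots(I-\omega T_0)$. Then $\|G\|_A\le\|Y\|_A$, and the symmetric cycle has norm $\|Y\|_A^2$. The claim follows from $1-\|Y\|_A\ge(1-\|Y\|_A^2)/2$. $\square$

**Lemma 2** *Let $j<L$, and let $e$ be $A$-orthogonal to $U_{j+1}$ with $\|e\|_A=1$. Then*

$$
1-\|G\|_A\le8\Big(\sum_{i=0}^j\mu^{i/2}\langle T_ie,e\rangle_A^{1/2}\Big)^2 .
$$

**Proof:** For an $A$-contraction $X$, put $g(X)=\langle(I-X)e,e\rangle_A^{1/2}$. Then $\|(I-X)e\|_A^2\le2g(X)^2$, and the same bound holds with $X$ replaced by its $A$-adjoint. The identity

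$$
I-XY=(I-X)+(I-Y)-(I-X)(I-Y)
$$

therefore gives $g(XY)\le g(X)+g(Y)$.

Moreover $g(E_i^\mu)\le\sqrt\mu\,g(E_i)$. This is trivial for $\mu=1$. For $\mu\ge2$ it follows from $1-\lambda^\mu\le\mu(1-\lambda)$, because $E_i$ is then self-adjoint. By (6),

$$
g(E_i)\le\sqrt\mu\,g(E_{i+1})+2\sqrt2\,\langle T_ie,e\rangle_A^{1/2}.
$$

Since $g(E_{j+1})=0$ and $1-\|G\|_A\le g(E_0)^2$, the lemma follows. $\square$

We next describe the coarse spaces. Vectors in $\mathbb R^n$ are extended by zero to sequences on $\mathbb Z$. For a finitely supported sequence $v$, put

$$
\hat v(\theta)=\sum_xv_xe^{ix\theta},\qquad
[v]_s^2=\frac1{2\pi}\int_{-\pi}^\pi|\theta|^s|\hat v|^2d\theta,\qquad
N_j(v)^2=\frac1{2\pi}\int_{-\pi}^\pi\min(1,2^j|\theta|)^{4r}|\hat v|^2d\theta .
$$

Under (3) we have $\|v\|_A\asymp[v]_\alpha$ on $\mathbb R^n$. Summing two geometric series under the integral gives

$$
\sum_{j\ge0}2^{-j\alpha}N_j(v)^2\lesssim[v]_\alpha^2\qquad(0<\alpha<4r). \tag{8}
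$$

For $h=2^j$, the sequence $\tau_x=h^{-1}\max(0,1-|x|/h)$ has the Fourier series

$$
\sigma(\theta)=\frac{\sin^2(h\theta/2)}{h^2\sin^2(\theta/2)} .
$$

Let $\phi_{j,k}$ be the sequence with Fourier series $h\,\sigma(\theta)^re^{ihk\theta}$. This discrete B-spline is nonnegative and is supported in $|x-hk|\le r(h-1)$. Comparing Fourier series shows that

$$
\phi_{j+1,k}=\sum_{x\in\mathbb Z}p_{x-2k}\,\phi_{j,x}.
$$

The columns $\psi_{j,k}$ of $J_j$ obey the same recursion, with the sum restricted to $1\le x\le n_j$.

Call $k$ an *interior* index of level $j$ if $r<k\le n_j-r$. The other indices in $\{1,\dots,n_j\}$ are *boundary* indices. If $k$ is interior on level $j+1$, then every $x$ with $|x-2k|\le r$ is interior on level $j$. By induction,

$$
0\le\psi_{j,k}\le\phi_{j,k},\qquad\text{and}\qquad \psi_{j,k}=\phi_{j,k}\ \text{ for interior }k. \tag{9}
$$

Put $V_0=\mathbb R^n$. For every $j\ge1$, let $V_j$ be the span of the $\phi_{j,k}$ with $k$ interior. These spaces decrease, they are eventually $\{0\}$, and $V_j\subset U_j$ for $j\le L$. Let $Q_j$ be the Euclidean orthogonal projector onto $V_j$.

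**Lemma 3** *Let $h=2^j$, and let all sequences be finitely supported.*

*(a) If $u=\sum_kc_k\phi_{j,k}$, then $\|u\|^2\asymp h\|c\|^2$. Also $[u]_s^2\lesssim h^{-s}\|u\|^2$ for each fixed $0\le s<4r-1$.*

*(b) Let $\mathcal I$ be an interval of $2rh$ integers. If $v$ vanishes everywhere to the right of $\mathcal I$, or everywhere to its left, then $\sum_{x\in\mathcal I}v_x^2\lesssim N_j(v)^2$.*

*(c) For $v\in\mathbb R^n$, we have $\|v-Q_jv\|\lesssim N_j(v)$.*

**Proof:** For $|\theta_0|\le\pi/h$ and $0\le l<h$, let $\theta_l\in[-\pi,\pi]$ represent $\theta_0+2\pi l/h$ modulo $2\pi$, and let $\sigma_l=\sigma(\theta_l)$. The formulas for $\tau$ and $\sigma$ give

$$
\sum_l\sigma_l=1,\qquad\sigma_0\ge\frac4{\pi^2},\qquad1-\sigma_0\le\frac{(h\theta_0)^2}2,\qquad\sigma_l\le\frac{\pi^2}{(h\theta_l)^2}. \tag{10}
$$

(a) We have $\hat u(\theta_l)=h\sigma_l^r\hat c(h\theta_0)$. By (10), $\sum_l\sigma_l^{2r}\asymp1$ and

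$$
\sum_l|h\theta_l|^s\sigma_l^{2r}\lesssim1+\sum_{l\ge1}l^{s-4r}\lesssim1 .
$$

Integration over $\theta_0$ proves both claims.

(b) In the first case let $(\Delta v)_x=v_x-v_{x+2rh}$. Then $v=\Delta^{2r}v$ on $\mathcal I$, and $\|\Delta^{2r}v\|\lesssim N_j(v)$ by Parseval's identity. The second case is symmetric.

(c) Let $R(t)$ be $t$ times the Taylor polynomial of degree $r-1$ of $t^{-r-1}$ at $t=1$. On $[0,1]$ we have $|R(t)|\lesssim t$ and $|1-t^rR(t)|\lesssim(1-t)^r$. The sequence $\eta$ with $\hat\eta=R(\sigma)$ is supported in $|x|\le rh$ and satisfies $|\eta_x|\lesssim1/h$. Put $c_k=(\eta*v)_{hk}$ and $u=\sum_{k\in\mathbb Z}c_k\phi_{j,k}$. Then

$$
\hat u(\theta_l)=\sum_{l'}\sigma_l^rR(\sigma_{l'})\,\hat v(\theta_{l'}).
$$

By (10), the matrix $(\sigma_l^rR(\sigma_{l'}))$ has bounded norm. Its column $l'=0$ differs from the corresponding unit vector by $O((1-\sigma_0)^r)$ in norm. Thus

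$$
\sum_l|\hat u(\theta_l)-\hat v(\theta_l)|^2\lesssim|h\theta_0|^{4r}|\hat v(\theta_0)|^2+\sum_{l\ne0}|\hat v(\theta_l)|^2 .
$$

Since $|h\theta_0|\le\pi\le|h\theta_l|$ for $l\neq0$, integration gives $\|u-v\|\lesssim N_j(v)$.

If $k\le r$ or $k>n_j-r$, then $c_k$ involves only entries $v_x$ with $x\le2rh$ or $x>n-2rh$. Also $hc_k^2\lesssim\sum_{|x-hk|\le rh}v_x^2$. By (a) and (b), deleting all these terms changes $u$ by $O(N_j(v))$ in norm. What remains lies in $V_j$. $\square$

By (9) and part (a), applied to the coefficients $|c_k|$, we have

$$
\|J_jc\|^2\lesssim2^j\|c\|^2\qquad\text{for all }c\in\mathbb R^{n_j}. \tag{11}
$$

The next lemma is a strengthened Cauchy–Schwarz inequality. Only one of its two vectors has to be a spline, so the other may contain truncated basis functions.

**Lemma 4** *Let $0\le f\le\Gamma|\theta|^\alpha$ with $0<\alpha<4r-1$. There is $q\in(0,1)$, depending only on $\alpha$ and $r$, such that for $i\ge j$, $u\in V_i$ and $z\in\mathbb R^n$,*

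$$
|\langle Au,z\rangle|\lesssim q^{i-j}\,2^{-i\alpha/2}\|u\|\,\big([z]_\alpha+2^{-j\alpha/2}\|z\|\big). \tag{12}
$$

*Consequently, for any $\chi_i\in V_i$,*

$$
\Big\|\sum_i\chi_i\Big\|_A^2\lesssim\sum_i2^{-i\alpha}\|\chi_i\|^2. \tag{13}
$$

**Proof:** Fix $0<\epsilon<\min(\alpha,4r-1-\alpha)$. By the Cauchy–Schwarz inequality, $|\langle Au,z\rangle|\le\Gamma[u]_{\alpha+\epsilon}[z]_{\alpha-\epsilon}$. We bound the first factor by Lemma 3(a). For the second we use $|\theta|^{\alpha-\epsilon}\le2^{j\epsilon}(|\theta|^\alpha+2^{-j\alpha})$. This gives (12) with $q=2^{-\epsilon/2}$.

For (13), expand the square, apply (12) and Lemma 3(a), and note that the matrix $(q^{|i-j|})$ is bounded on $\ell^2$. $\square$

We now turn to the boundary. Let $c'=P_i^Tc$ with $i<L$. For $0\le s<r$, the definition of $P_i$ gives

$$
c'_{n_i-s}=\sum_{t=0}^{r-1}p_{b_i+2t-s}\,c_{n_{i+1}-t},\qquad c'_{1+s}=\sum_{t=0}^{r-1}p_{1+2t-s}\,c_{1+t}. \tag{14}
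$$

So interpolation multiplies the last $r$ entries by $B_{b_i}$ and the first $r$ entries by $B_1$.

**Lemma 5** *For $0\le i\le j$,*

$$
2^{-(j-i)}\le\|B_1^{\,j-i}\|_\infty\le m_{ij}\le\|B_0^{\,j-i}\|_\infty\le1. \tag{15}
$$

*Moreover, with $\delta=\min(1,\alpha)/2$,*

$$
w_j\lesssim2^{(\alpha-\delta)(j-i)}w_i. \tag{16}
$$

**Proof:** The matrices $B_b$ are nonnegative with row sums at most 1. This gives the last inequality in (15).

Let $y=(y_0,\dots,y_{r-1})$ be nonnegative and nondecreasing. Extend it by 0 for $t<0$ and by $y_{r-1}$ for $t\ge r$, and put $Y_s=\sum_tp_{s-2t}y_t$. Then $(B_by)_s=Y_{s-b}$ for $0\le s<r$. By Pascal's rule, $p_k=p'_k+p'_{k-1}$ with $p'_k=2^{1-2r}\binom{2r-1}{r+k}\ge0$. Hence

$$
Y_s-Y_{s-1}=\sum_tp'_{s-2t}(y_t-y_{t-1})\ge0 .
$$

Thus $B_by$ is again nonnegative and nondecreasing, and $B_1y\le B_0y$ entrywise. With $\mathbf 1$ the vector of ones, induction gives

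$$
B_1^{\,j-i}\mathbf 1\le B_{b_i}\cdots B_{b_{j-1}}\mathbf 1\le B_0^{\,j-i}\mathbf 1 .
$$

This proves the two middle inequalities.

For the vector $y_t=t+1$, $0\le t<r$, the symmetry of the $p_k$ gives

$$
(B_1y)_s\ge\sum_{t\in\mathbb Z}p_{1+2t-s}(t+1)=\frac{s+1}2 .
$$

Therefore $\rho(B_1)\ge1/2$, which proves the first inequality.

Finally, $m_{lj}\le m_{li}$ for $l\le i$, and $m_{lj}\le1$ for all $l\le j$. So

$$
w_j\le2^{(\alpha-1)(j-i)}w_i+\sum_{k=0}^{j-i-1}2^{(\alpha-1)k}\le(j-i+1)\,2^{(\alpha-2\delta)(j-i)}w_i ,
$$

and (16) follows. $\square$

We can now estimate the coarse matrices, which was the obstacle pointed out in [3].

**Theorem 1** *Let $f$ be even and satisfy (3), and let $0\le j\le L$.*

*(a) $\rho(A_j)\asymp2^{j(1-\alpha)}w_j$. The upper bound does not use the lower bound on $f$ in (3).*

*(b) Every diagonal entry of $A_j$ is $\gtrsim2^{j(1-\alpha)}$, and those with interior index are $\asymp2^{j(1-\alpha)}$. Furthermore $\rho(\operatorname{diag}(A_j)^{-1}A_j)\lesssim1$.*

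**Proof:** For the upper bound in (a), take $c^{(j)}=c\in\mathbb R^{n_j}$. For $i=j,\dots,1$, split $c^{(i)}=x^{(i)}+y^{(i)}$ into its interior and boundary parts, and put $c^{(i-1)}=P_{i-1}^Ty^{(i)}$. Then

$$
J_jc=\sum_{i=0}^j\chi_i,\qquad\chi_0=c^{(0)}\in V_0,\qquad\chi_i=J_ix^{(i)}\in V_i\quad(i\ge1).
$$

By (14) and (15), $\|y^{(i)}\|\lesssim m_{ij}\|c\|$. Since $\|P_i\|\le2$, (11) gives $\|\chi_i\|^2\lesssim2^im_{i+1,j}^2\|c\|^2$ for $i<j$, and $\|\chi_j\|^2\lesssim2^j\|c\|^2$. By (13),

$$
\langle A_jc,c\rangle\lesssim\sum_{i=0}^j2^{i(1-\alpha)}m_{ij}^2\,\|c\|^2=2^{j(1-\alpha)}w_j\|c\|^2 .
$$

For the lower bounds we first show that

$$
\|\psi_{i,k}\|^2\asymp2^i\qquad(0\le i\le L,\ 1\le k\le n_i). \tag{17}
$$

By (9) and Lemma 3(a), only the lower bound for $i\ge1$ and a boundary index $k$ needs proof. Let $x=2k+r$ if $k\le r$, and $x=2k-r$ if $k>n_i-r$. Since $n_i\ge2r+1$, the index $x$ is interior on level $i-1$. Hence $\psi_{i,k}\ge p_r\phi_{i-1,x}$ entrywise, and (17) follows.

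Now let $c\in\mathbb R^{n_j}$ have its last $r$ entries equal to 1 and the others equal to 0, and put $v=J_jc$. For each $i\le j$, the vector $v$ is a nonnegative combination of the $\psi_{i,k}$. By (14), one of the last $r$ coefficients equals $m_{ij}$. The corresponding $\psi_{i,k}$ is supported in $n-2r2^i<x\le n$. By (17) and Lemma 3(b),

$$
2^im_{ij}^2\lesssim N_i(v)^2 .
$$

We multiply by $2^{-i\alpha}$, sum over $i\le j$ and use (8):

$$
2^{j(1-\alpha)}w_j\lesssim[v]_\alpha^2\lesssim\langle A_jc,c\rangle\le r\rho(A_j).
$$

This proves (a).

Each $\psi_{j,k}$ is supported in an interval of $2r2^j$ integers. So (17), Lemma 3(b) and (8) give

$$
2^j\lesssim N_j(\psi_{j,k})^2\lesssim2^{j\alpha}\|\psi_{j,k}\|_A^2=2^{j\alpha}(A_j)_{kk}.
$$

If $c$ is supported on the interior indices, then $\langle A_jc,c\rangle\lesssim2^{j(1-\alpha)}\|c\|^2$ by Lemma 3(a). These two bounds prove the claims on the diagonal entries.

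A general $c$ is the sum of its interior part and $2r$ vectors with at most one nonzero entry. The triangle inequality in the $A_j$-norm then gives $\langle A_jc,c\rangle\lesssim\langle\operatorname{diag}(A_j)c,c\rangle$. $\square$

Our main result is the following.

**Theorem 2** *Let $f$ be even and satisfy (3). Let $G$ be the iteration matrix of the method of §2, with any $n$ and $L\ge1$ such that $n_L\ge2r+1$.*

*(a) With the damped-Jacobi smoother, $1-\|G\|_A\gtrsim1$.*

*(b) With the Richardson smoother,*

$$
1-\|G\|_A\asymp\frac1W,\qquad\text{where}\quad W=\max_{0\le j<L}\mu^{-j}w_j .
$$

*The constants do not depend on $n$ or $L$.*

**Proof:** Given $e\in\mathbb R^n$, put

$$
u_j=Q_je,\qquad v_j=u_j-u_{j+1}\in V_j,\qquad\varepsilon_j=2^{-j\alpha/2}\|v_j\|\qquad(j\ge0).
$$

Since $\|v_j\|\le\|e-Q_{j+1}e\|$, Lemma 3(c) and (8) give

$$
\sum_{j\ge0}\varepsilon_j^2\lesssim[e]_\alpha^2\le\gamma^{-1}\|e\|_A^2. \tag{18}
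$$

For $1\le j<L$ we have $v_j=J_jc$, where $c$ is supported on the interior indices and $2^j\|c\|^2\asymp\|v_j\|^2$. By Theorem 1,

$$
\|v_j\|_{(j)}^2\lesssim\varepsilon_j^2\quad\text{(damped-Jacobi)},\qquad\|v_j\|_{(j)}^2\lesssim w_j\varepsilon_j^2\quad\text{(Richardson)}.
$$

These bounds also hold for $j=0$, because $\|D_0\|\lesssim1$.

For either smoother, all diagonal entries of $D_j$ are $\gtrsim2^{j(1-\alpha)}$. By (5) and (11), every $z\in U_j$ therefore satisfies

$$
[z]_\alpha+2^{-j\alpha/2}\|z\|\lesssim\|z\|_{(j)} .
$$

As $u_j=\sum_{i\ge j}v_i$, we obtain from (5) and (12) that

$$
\|T_ju_j\|_{(j)}=\sup_{0\ne z\in U_j}\frac{\langle Au_j,z\rangle}{\|z\|_{(j)}}\lesssim\sum_{i\ge j}q^{i-j}\varepsilon_i .
$$

By Young's convolution inequality and (18), $\sum_{j<L}\|T_ju_j\|_{(j)}^2\lesssim\|e\|_A^2$. Thus (7) holds with $\Lambda\lesssim1$ for the damped-Jacobi smoother. Since $W\ge1$, it holds with $\Lambda\lesssim W$ for the Richardson smoother. Lemma 1 now gives (a) and the lower bound in (b).

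For the upper bound in (b), fix $j<L$. We have $\dim V_j\ge n_j-2r>n_{j+1}$, so there is a nonzero $v\in V_j$ with $J_{j+1}^Tv=0$. Put $e=A^{-1}v$, and scale $v$ so that $\|e\|_A=1$. Then $e$ is $A$-orthogonal to $U_{j+1}$. By Lemma 3(a),

$$
\|v\|^2=\langle e,v\rangle_A\le\|v\|_A\lesssim2^{-j\alpha/2}\|v\|,
$$

so $\|v\|^2\lesssim2^{-j\alpha}$. For $i\le j$, it follows from (11), Theorem 1(a) and (16) that

$$
\langle T_ie,e\rangle_A=\frac{\|J_i^Tv\|^2}{\rho(A_i)}\lesssim\frac{2^{-\alpha(j-i)}}{w_i}\lesssim\frac{2^{-\delta(j-i)}}{w_j}.
$$

Lemma 2 gives $1-\|G\|_A\lesssim\mu^j/w_j$. Minimizing over $j$ completes the proof. $\square$

For the W-cycle, the upper and lower bounds on $f$ need not have the same order.

**Theorem 3** *Let $f$ be bounded and even with $f(\theta)\ge\gamma\theta^2$. The W-cycle of §2 with Richardson smoother satisfies*

$$
\frac1{1-\|G\|_A}\le C\Big(1+\frac1\gamma\max_{j<L}\rho(A_j)\Big), \tag{19}
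$$

*where $C$ depends only on $r$ and $\omega$. If also $f(\theta)\le\Gamma|\theta|^\beta$ for some $1<\beta\le2$, then $\|G\|_A$ is bounded away from 1 independently of $n$ and $L$.*

**Proof:** Take $u_j$, $v_j$ and $\varepsilon_j$ as in the last proof, with $\alpha=2$. Inequality (18) uses only the lower bound on $f$. Put $\zeta_j=2^{-j/2}\|v_j\|_{(j)}$. By Lemma 3(a), $\zeta_j^2\lesssim\rho(A_j)\varepsilon_j^2$. Since $u_j=e-\sum_{i<j}v_i$, (5) gives

$$
2^{-j/2}\|T_ju_j\|_{(j)}\le2^{-j/2}\|u_j\|_A\le2^{-j/2}\|e\|_A+\sum_{i<j}2^{-(j-i)/2}\zeta_i .
$$

Young's inequality, (18) and Lemma 1 yield (19).

Under the additional assumption, we apply the upper bound of Theorem 1(a) with exponent $\beta$. Together with (15), it gives $\rho(A_j)\lesssim\sum_{i\le j}2^{i(1-\beta)}\lesssim1$. $\square$

For $L=1$, the maximum in (19) is $\rho(A)\le\sup f$, and TGM with pre-smoothing alone has the factor $\|G\|_A^{1/2}$. Since $\theta^2\asymp1-\cos\theta$, this case recovers the uniform bound of [3, Theorem 3].

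Finally, we extend Theorem 2 to several variables.

**Theorem 4** *Let $A$ be the $d$-level Toeplitz matrix with partial sizes $n^{(1)},\dots,n^{(d)}$, generated by an even $f$ that satisfies (3) on $[-\pi,\pi]^d$. Use the Kronecker products of the projectors of §2, and assume $n_L^{(\nu)}\ge2r+1$ for each $\nu$. Then Theorem 2 holds with $w_j=\max_\nu w_j^{(\nu)}$, where $w_j^{(\nu)}$ is given by (4) for the size $n^{(\nu)}$. The constants now also depend on $d$.*

**Proof:** Let $V_j$ be the tensor product of the one-dimensional spaces $V_j^{(\nu)}$. We have $|\theta|^s\asymp\sum_\nu|\theta_\nu|^s$ and

$$
\|(I-Q_j)v\|^2\le\sum_\nu\|(I-Q_j^{(\nu)})v\|^2,
$$

where $Q_j^{(\nu)}$ acts in direction $\nu$. Applying the one-dimensional estimates along grid lines gives Lemma 3(a), (11) and (18), with $2^{jd}\|c\|^2$ in place of $2^j\|c\|^2$. The proof of Lemma 4 is unchanged.

Let $A_j^{(\nu)}$ be the one-dimensional coarse matrix for $|\theta_\nu|^\alpha$, and let $M_j^{(\nu)}=(J_j^{(\nu)})^TJ_j^{(\nu)}$. Then $A_j$ is uniformly spectrally equivalent to

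$$
\sum_\nu M_j^{(1)}\otimes\cdots\otimes A_j^{(\nu)}\otimes\cdots\otimes M_j^{(d)} .
$$

By (11) and (17), the norm and all diagonal entries of $M_j^{(\nu)}$ are $\asymp2^j$. Hence Theorem 1 holds with $2^{j(d-\alpha)}$ in place of $2^{j(1-\alpha)}$.

Inequality (16) passes to the maximum over $\nu$, and $\dim V_j>\dim U_{j+1}$ holds factor by factor. These are all the facts used in the proof of Theorem 2. $\square$

## 4 Examples

In this section we take $r=1$ and the Richardson smoother, and we assume (3). Thus $0<\alpha<3$ and $w_j$ is given by (1). All four test functions of [3, §4], including the discontinuous one, satisfy (3) with $\alpha=1$ or $\alpha=2$.

**Corollary 1** *The convergence factor of the V-cycle is bounded away from 1 over all $n$ and $L$ if and only if $\alpha<1$. For $\mu\ge2$, the same holds if and only if $\alpha\le1+\log_2\mu$. For the W-cycle the condition is $\alpha\le2$.*

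**Proof:** By (1), $w_j\le\sum_{k=0}^j2^{(\alpha-1)k}$, with equality for $j\le L$ when $n$ is a power of 2. The product of this sum with $\mu^{-j}$ is bounded in $j$ exactly in the stated cases. Now apply Theorem 2(b). $\square$

Suppose next that, as in [3], coarsening stops when $4\le n_L\le7$. Then $2^L\asymp n$. Table 1 gives the order of $(1-\|G\|_A)^{-1}$ for the V-cycle, obtained by solving (1).

| $n$ | $\alpha<1$ | $\alpha=1$ | $1<\alpha<2$ | $\alpha=2$ | $2<\alpha<3$ |
|---|---|---|---|---|---|
| $2^\ell-1$ | $1$ | $1$ | $1$ | $1$ | $1$ |
| $(1010\cdots10)_2$ | $1$ | $1$ | $1$ | $\log n$ | $n^{\alpha-2}$ |
| $2^\ell$ | $1$ | $\log n$ | $n^{\alpha-1}$ | $n$ | $n^{\alpha-1}$ |

Table 1: Order of $(1-\|G\|_A)^{-1}$ for the Richardson V-cycle.

The experiments in [3, Table 2] have $\alpha=2$ and $n=2^\ell$, so they use the sizes that maximize $W$. They report averages over ten iterations, which can be compared with Table 1 only qualitatively.

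The sizes $2^\ell-1$ are not the only good ones. For example, when $\alpha=2$ the recursion (1) stays bounded for $n=(110110\cdots110)_2$. Good sizes are nevertheless rare.

**Corollary 2** *Let $\alpha=2$, $\mu=1$ and $L=\ell-2$, and let $n$ be chosen uniformly from $\{2^\ell,\dots,2^{\ell+1}-1\}$. As $\ell\to\infty$,*

$$
\frac{-\log_2(1-\|G\|_A)}{\sqrt\ell}\ \longrightarrow\ \max_{0\le t\le1}|\mathcal B_t|\qquad\text{in distribution},
$$

*where $\mathcal B$ is a standard Brownian motion.*

**Proof:** The sums $Z_j=\sum_{i<j}(1-2b_i)$, $j\le\ell$, form a simple random walk, and $w_j=\sum_{i\le j}2^{Z_j-Z_i}$. With $M=\max_{i\le j<L}(Z_j-Z_i)$ we have $2^M\le W\le L2^M$. By Theorem 2(b),

$$
-\log_2(1-\|G\|_A)=M+O(\log\ell).
$$

Donsker's theorem states that the rescaled walk converges in distribution to $\mathcal B$ in $C[0,1]$. Hence $M/\sqrt\ell$ converges in distribution to $\max_t(\mathcal B_t-\min_{s\le t}\mathcal B_s)$. By Lévy's theorem, the process $\mathcal B_t-\min_{s\le t}\mathcal B_s$ has the law of $|\mathcal B_t|$. Both theorems can be found in [15]. $\square$

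Thus, for a zero of order 2, the proportion of sizes whose factor lies below any fixed number less than 1 tends to zero. A typical size has $1-\|G\|_A=n^{-o(1)}$, much better than the order $1/n$ at powers of 2.

## 5 Remarks on the Choice of the Smoother

One might expect that a zero of higher order only calls for a larger $r$ and a convenient size. For the Richardson smoother and the projectors of §2, this is false.

**Corollary 3** *Let (3) hold with $\alpha\ge3$, and use the Richardson smoother. For every $n$, the V-cycle satisfies $1-\|G\|_A\lesssim1/L$. For every $n$ and every cycle index $\mu$,*

$$
1-\|G\|_A\lesssim\big(\mu\,2^{3-\alpha}\big)^L .
$$

**Proof:** By (15), $w_{L-1}\ge\sum_{k<L}2^{(\alpha-3)k}$. Now apply Theorem 2(b). $\square$

So within the range (3), no sequence of sizes with $L\to\infty$ gives a uniformly convergent V-cycle when $\alpha\ge3$, or a uniformly convergent W-cycle when $\alpha>4$.

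As an illustration, take $f(\theta)=(2-2\cos\theta)^2$ and $r=2$, with $n_L$ bounded. Then

$$
B_0=\frac18\begin{bmatrix}6&1\\4&4\end{bmatrix},\qquad B_1=\frac18\begin{bmatrix}4&0\\6&1\end{bmatrix}.
$$

Both matrices have simple eigenvalues, with $\rho(B_0)=(5+\sqrt5)/8$ and $\rho(B_1)=1/2$. For the V-cycle, Theorem 2(b) gives

$$
1-\|G\|_A\asymp n^{-1}\quad(n=2^\ell-1),\qquad1-\|G\|_A\asymp n^{-\kappa}\quad(n=2^\ell),
$$

where $\kappa=3+2\log_2\rho(B_0)\approx2.71$. With the damped-Jacobi smoother, the same projectors give a uniformly convergent V-cycle for all $n$.

Theorem 1 explains the difference. The interior block of $A_j$ has norm $\asymp2^{j(1-\alpha)}$, but $2r$ boundary rows and columns raise $\rho(A_j)$ by a factor of order $w_j$. The Richardson smoother shortens its step by this factor at every grid point. The damped-Jacobi smoother shortens it only at the boundary.

The two smoothers have the same order of cost. By (9), the interior block of $A_j$ is Toeplitz. Once the coarse matrices and smoothing parameters are available, a V-cycle with either smoother takes $O(n\log n)$ operations for any $n$.

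## 6 Concluding Remarks

For even generating functions comparable to $|\theta|^\alpha$ with $0<\alpha<4r-1$, we have extended the two-grid theorem of Sun, Chan and Chang to any number of levels and every size, as long as the coarsest grid has more than $2r$ points. The damped-Jacobi V-cycle converges uniformly. With the Richardson smoother, $1-\|G\|_A$ has the exact order $1/\max_{j<L}\mu^{-j}w_j$, where $w_j$ is computed from the binary digits of $n$.

Our constants are not explicit. In particular, we have shown that one Jacobi parameter serves all levels and sizes, but not that the specific value used in [3] is always admissible. Functions with several zeros and the range $\alpha\ge4r-1$ are not treated here.
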